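\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\begin{frontmatter}
\title{On the sample complexity of scenario programs in feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compression learning gives feasibility guarantees for a cascade of convex scenario programs that share their samples, at a price that grows with the length of the cascade. We determine what happens when the loop is closed, as in bilinear descent run to convergence. Consider a convex program in $n$ variables whose uncertain constraints depend on $r$ affine functions of its own solution. We seek a decision that costs no more than the robust response to its own feedback and satisfies the constraints, up to a tolerance $\alpha$, with probability $1-\epsilon$. We show that the number of samples that is necessary and sufficient for confidence $1-\beta$ is, up to absolute constants, $(n+\psi_r(\alpha)+\ln(1/\beta))/\epsilon$, where $\psi_0=0$, $\psi_1=\ln\ln(1/\alpha)$ and $\psi_r=r\ln(1/\alpha)$ for $r\ge2$. The lower bounds apply to all algorithms, and their dependence on $\alpha$ holds for smooth biconvex programs. In particular, the fixed points of bilinear descent admit no compression scheme of any size, however they are selected. The doubly logarithmic rate is attained by a bisection with an early exit. Solving the sampled problem can require exponentially more samples, since all its equilibria may overfit.
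\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
In many design problems the uncertainty is known only through data. The scenario approach replaces an uncertain constraint by sampled copies of it. For a convex program in $n$ variables, $O((n+\ln(1/\beta))/\epsilon)$ samples ensure, with confidence $1-\beta$, that the solution violates a new constraint with probability at most $\epsilon$ \cite{CC06,CG08}. Its cost never exceeds that of the robust design.

Margellos, Prandini and Lygeros \cite{MPL} derived such guarantees from sample compression \cite{FW} and extended them to cascades, where each program depends on the solution of the previous one and all programs use the same samples. Compression sizes add along a cascade. Their result therefore covers bilinear descent when the number of iterations is fixed beforehand, with a sample size proportional to that number. It does not cover the limit of the iteration, where the solution of a program is fed back to the program itself. Such loops also describe stationary points of non-convex programs and equilibria of games.

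Other results cover parts of this problem. Bounds for stable compression \cite{BHMZ,Berger} remove a logarithmic factor but retain the compression size. A-posteriori theories \cite{CGR,CG23,Cal26} certify a decision through the number of scenarios needed to reproduce it, but do not bound this number for a loop. A-priori bounds for equilibria rely on uniqueness or monotonicity \cite{PC,FM}. Otherwise one assumes a finite VC dimension \cite{ATC}, or discretizes the variables and pays the logarithm of the resolution for each of them \cite{LA,ESL}. These results leave open whether the last cost is real. An equilibrium is locally supported by at most $n$ scenarios, and one may hope that a well chosen equilibrium generalizes like the solution of a convex program.

We settle this question by determining the sample complexity of a convex program in feedback, over all algorithms. If $r$ scalars are fed back and the constraints are enforced with tolerance $\alpha$, it is of order
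\begin{align}
\frac1\epsilon\Big(n+\psi_r(\alpha)+\ln\frac1\beta\Big),\qquad
\psi_r(\alpha)=\begin{cases}0,&r=0,\\ \ln\ln(1/\alpha),&r=1,\\ r\ln(1/\alpha),&r\ge2.\end{cases}\label{eq:rate}
\end{align}
Thus a single scalar of feedback already rules out any bound in terms of the dimension alone, even if the loop gain is arbitrarily close to one. With two or more scalars, discretization is optimal. With exactly one, a new algorithm reduces the cost of discretization exponentially, and no rule that selects an equilibrium of the sampled problem can match it.

Section \ref{sec:learning} collects the learning results that we need. Section \ref{sec:loop} introduces scenario programs in feedback and states the main theorem. Sections \ref{sec:upper} and \ref{sec:lower} contain the algorithms and the lower bounds. Section \ref{sec:discussion} relates the arguments to earlier ones and Section \ref{sec:conclusion} concludes. All proofs are in the appendices, ordered by section. As in \cite{MPL}, we take the measurability of all events for granted. Algorithms may be randomized.

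\section{Learning results}\label{sec:learning}
\subsection{Stable compression with discarded samples}
Let $\{\delta_i\}_{i=1}^m$ be a multisample, drawn i.i.d.\ from a probability measure $\PP$ on a set $\Delta$. Consider a rule that maps $\{\delta_i\}_{i\in I}$, for $I\subseteq\{1,\ldots,m\}$, to a hypothesis $H_I\subseteq\Delta$. The rule may be undefined on some inputs. The target concept is $\Delta$, so the error of $H_I$ is $\PP(\Delta\setminus H_I)$.

\begin{assumption}\label{ass:stable}
Whenever $H_I$ is defined:\\
1) $\delta_i\in H_I$ for all $i\in I$.\\
2) There is $I_0\subseteq I$ with $|I_0|\le n$ such that $H_R$ is defined and equal to $H_I$ for all $I_0\subseteq R\subseteq I$.
\end{assumption}

\begin{proposition}\label{prop:discard}
Under Assumption \ref{ass:stable}, for any $\epsilon\in(0,1)$ and any integer $k\ge0$,
\begin{align*}
\PP^m\big\{\exists I:~|I|\ge m-k,~H_I\text{ is defined and }\PP(\Delta\setminus H_I)>\epsilon\big\}\le 2^n4^ke^{-\epsilon m/4}.
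\end{align*}
\end{proposition}

This is a coarse form of the known bounds for discarded constraints \cite{CG11,MPL}, which needs neither feasibility nor non-degeneracy. Its proof uses the subsampling argument of \cite{CS}.

\subsection{Two hidden paths}
The lower bounds rest on two estimation problems. In both, every observation shows a path together with random decoys, and the task is to locate the end of the path.

\begin{definition}\label{def:tree}
[Tree problem] In a complete binary tree of depth $D$, each internal node independently chooses one of its two children, uniformly, as its \emph{heir}. Following heirs from the root gives the main path $v_0,\ldots,v_D$. An observation is a random set $A$ of nodes, generated from the root down. It contains the root. For each internal node in $A$ it contains the heir and, independently with probability $1/2$, the other child.
\end{definition}

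\begin{definition}\label{def:wire}
[Wire problem] Let $T=20W^3$ and $S=4T+6$. There are $W$ wires $w_a:[0,S]\to[0,2W-2]$, $a=0,\ldots,W-1$, with $w_a(0)=2a$. For each $\tau=1,\ldots,T$, draw independently a uniform $j\in\{0,\ldots,W-2\}$ and a fair bit. During $[4\tau,4\tau+2]$ the wires at positions $2j$ and $2j+2$ move to $2j+1$, where they \emph{meet}. During $[4\tau+2,4\tau+4]$ they move back to these two positions, exchanged or not according to the bit. Wires are otherwise at rest. An observation is the multiset-valued function $s\mapsto\{w_a(s):a\in A\}$, where $A$ contains $0$ and contains every other index independently with probability $1/2$.
\end{definition}

All moves follow one fixed smooth monotone profile, with slope at most one and with all derivatives vanishing at its ends. Hence every wire is smooth and $|w_a'|\le1$. Note also that
\begin{align}
\text{for any $(s,z)$, at most two wires satisfy }|z-w_a(s)|<1.\label{eq:two}
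\end{align}
In both problems the observations are independent given the heirs or the wires.

\begin{proposition}\label{prop:hidden}
Let $D,W\ge16$.\\
1) Any estimate of $v_{D-1}$ from $N\le\frac12\log_2D$ observations is wrong with probability at least $0.45$.\\
2) Any estimate of $w_0(S)$ from $N\le\frac12\log_2W$ observations is wrong with probability at least $0.45$.
\end{proposition}

The tree will be drawn on a line, at a resolution exponentially small in $D$. The wires will be drawn in the plane, at a resolution polynomially small in $W$. This accounts for the two non-zero cases of \eqref{eq:rate}.

\section{Optimization problems in feedback}\label{sec:loop}
\subsection{Problem set-up}
For a parameter $\theta\in[0,1]^r$ and a level $h\ge0$, consider
\begin{align*}
\mathcal P_h[\theta,\{\delta_i\}_{i=1}^m]:~&\min_{x\in\X}c^Tx\\
&\text{ subject to: }g(x,\theta,\delta_i)\le h,\quad i=1,\ldots,m.
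\end{align*}
In a cascade, $\theta$ is supplied by an earlier program. Here it is $Bx$, where $B:\X\to[0,1]^r$ is an affine map. We call $(\X,c,B,\Delta,g)$ a \emph{loop}. A point $x$ is an \emph{equilibrium at level $h$} if it is a minimizer of $\mathcal P_h[Bx,\{\delta_i\}_{i=1}^m]$. The level is zero unless stated otherwise.

\begin{assumption}\label{ass:loop}
1) The set $\X\subset\RR^n$ is compact and convex. The function $g$ is continuous and convex in $x$, and $|g(x,\theta,\delta)-g(x,\theta',\delta)|\le\|\theta-\theta'\|_\infty$.\\
2) For every $\theta$, the robust program
\begin{align*}
J^\star(\theta)=\min\big\{c^Tx:~x\in\X,~g(x,\theta,\delta)\le0\text{ for $\PP$-almost all }\delta\big\}
\end{align*}
is feasible.
\end{assumption}

This assumption is in force from now on. The Lipschitz constant is normalized to one by scaling $g$. No Lipschitz bound in $x$ is required, and the dependence on $\delta$ is arbitrary.

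\begin{definition}\label{def:solution}
[Solution] A point $x\in\X$ is an $(\epsilon,\alpha)$-solution if
\begin{align*}
\PP\big(\delta\in\Delta:~g(x,Bx,\delta)>\alpha\big)\le\epsilon\qquad\text{and}\qquad c^Tx\le J^\star(Bx).
\end{align*}
\end{definition}

For $r=0$ and $\alpha=0$ these are the two classical guarantees of the scenario approach. Almost surely, every equilibrium satisfies the second one (see Appendix B). A solution need not be an equilibrium, so our lower bounds cover all rules for selecting an equilibrium as well as all other methods.

The case $r=1$ arises, for example, when a plan is optimized against a price that depends on its own total demand. Bilinear descent gives the following special class.

\begin{definition}\label{def:descent}
[Descent loop] Let $r\in\{1,2\}$. A descent loop has $x=(u,t)\in[0,1]^r\times[-1,1]$, $c^Tx=t$, $Bx=u$ and
\begin{align*}
g(x,\theta,\delta)=\phi(u,\delta)+\tfrac18\|u-\theta\|_2^2-t,
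\end{align*}
where $\phi(\cdot,\delta)$ is smooth, $|\phi|\le1/4$ and $\|\nabla_u^2\phi\|_2\le1/4$.
\end{definition}

This $g$ is convex in $x$ and convex in $\theta$, with a single bilinear coupling term, and Assumption \ref{ass:loop} holds for every $\PP$. Minimizing $t$ over $(\theta,t)$ sets $\theta=u$. The equilibria are thus the fixed points of alternating minimization over $(u,t)$ and $(\theta,t)$. Equivalently, they are the stationary points of $\min_u\max_i\phi(u,\delta_i)$ together with their values.

\subsection{The sample complexity}
An algorithm knows the loop, sees the multisample and has unlimited computing power. Let $m^\star(n,r,\alpha,\epsilon,\beta)$ be the least $m$ with the following property: every loop with at most $n$ variables and at most $r$ feedback coordinates admits an algorithm that, for every $\PP$ satisfying Assumption \ref{ass:loop}, returns an $(\epsilon,\alpha)$-solution from $m$ samples with probability at least $1-\beta$.

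\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that, for all $n>r\ge0$, all $\alpha,\beta\in(0,1/4]$ and all $\epsilon\in(0,1/1500]$,
\begin{align*}
\frac{c_0}\epsilon\Big(n+\psi_r(\alpha)+\ln\frac1\beta\Big)\le m^\star(n,r,\alpha,\epsilon,\beta)\le\frac{C_0}\epsilon\Big(n+\psi_r(\alpha)+\ln\frac1\beta\Big),
\end{align*}
with $\psi_r$ as in \eqref{eq:rate}. The upper bound holds for all $\epsilon\in(0,1)$.
\end{thm}

\section{Probabilistic performance guarantees}\label{sec:upper}
By \emph{the} minimizer of a program we mean the feasible point for which $(c^Tx,x_1,\ldots,x_n)$ is lexicographically least. The following fact is standard.

\begin{proposition}\label{prop:helly}
Fix $\theta$, $h$ and a compact convex $\X'\subseteq\X$. Let $x_I$ be the minimizer of $\mathcal P_h[\theta,\{\delta_i\}_{i\in I}]$ restricted to $\X'$, whenever this program is feasible. Then $H_I=\{\delta:g(x_I,\theta,\delta)\le h\}$ satisfies Assumption \ref{ass:stable}.
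\end{proposition}

\subsection{Feedback of any dimension}
Let $\alpha\in(0,1)$ and divide $[0,1]^r$ into $\lceil2/\alpha\rceil^r$ equal closed cubes. Suppose that some method, after any number of iterations on the multisample, has produced $x^\circ$ with $g(x^\circ,Bx^\circ,\delta_i)\le\alpha/2$ for all $i$. Take a cube $Q$ containing $Bx^\circ$, with center $\theta_Q$. Let $\hat x$ be the minimizer of $\mathcal P_{3\alpha/4}[\theta_Q,\{\delta_i\}_{i=1}^m]$ with the additional constraint $Bx\in Q$.

\begin{thm}\label{thm:grid}
The point $\hat x$ exists, $c^T\hat x\le c^Tx^\circ$, and for any $\epsilon\in(0,1)$,
\begin{align*}
\PP^m\Big\{\PP\big(\delta:~g(\hat x,B\hat x,\delta)>\alpha\big)>\epsilon\Big\}\le\lceil2/\alpha\rceil^r\,2^ne^{-\epsilon m/4}.
\end{align*}
Almost surely an equilibrium at level $\alpha/2$ exists, and if $x^\circ$ is one, then $c^T\hat x\le J^\star(B\hat x)$.
\end{thm}

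One additional convex program therefore removes the number of iterations from the bound. The probability estimate is a union bound over finitely many convex programs, as in \cite{ESL}. Section \ref{sec:lower} shows that it gives the optimal order for $r\ge2$.

\subsection{Scalar feedback}
Let $r=1$ and $\alpha\in(0,1)$. Set
\begin{align*}
h=\alpha/2,\qquad K=\lceil\log_2(1/h)\rceil,\qquad k=\lfloor\epsilon m/8\rfloor,
\end{align*}
and denote by $x(\theta)$ the minimizer of $\mathcal P_h[\theta,\{\delta_i\}_{i=1}^m]$. Start from $[a,b]=[0,1]$ and repeat the following steps $K$ times.
\begin{enumerate}
\item Set $\theta=(a+b)/2$ and compute $x(\theta)$.
\item Check whether, for some $I$ with $|I|\ge m-k$, the program $\mathcal P_h[\theta,\{\delta_i\}_{i\in I}]$ with the additional constraint $Bx=\theta$ is feasible and has value at most $c^Tx(\theta)$. If so, return its minimizer and stop.
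\item Otherwise set $a=\theta$ if $Bx(\theta)\ge\theta$, and $b=\theta$ if $Bx(\theta)<\theta$.
\end{enumerate}
The inequalities $Bx(a)\ge a$ and $Bx(b)\le b$ hold throughout. If the algorithm has not stopped, choose $\lambda\in[0,1]$ with $\lambda(Bx(a)-a)+(1-\lambda)(Bx(b)-b)=0$ and return $\lambda x(a)+(1-\lambda)x(b)$.

\begin{thm}\label{thm:bisection}
For any $\epsilon\in(0,1)$, this algorithm returns an $(\epsilon,\alpha)$-solution with probability at least $1-3(K+2)2^ne^{-\epsilon m/64}$.
\end{thm}

Viewed as a cascade, bisection has a compression size of order $nK$. A union bound over its possible paths replaces this by $n+K$, and Theorem \ref{thm:bisection} replaces it by $n+\ln K$. The gain is due to step 2. If the sampled program and the underlying chance constrained program point to opposite sides of $\theta$, a convex combination of their solutions closes the loop and triggers the exit. Until it exits, the algorithm therefore follows a path that does not depend on the samples.

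Step 2 is combinatorial. It can be avoided at the price of more samples. Split the multisample into $\ell$ groups of size $m_0$, and compute $x(\theta)$ separately for each group. If two groups disagree in step 3, return a point $x$ with $Bx=\theta$ on the segment between their minimizers. Otherwise follow the common choice. Use the first group for the final convex combination.

\begin{proposition}\label{prop:groups}
This variant solves at most $(K+2)\ell$ convex programs. It returns an $(\epsilon,\alpha)$-solution with probability at least $1-K2^{-\ell}-(K+2)\ell\,2^ne^{-\epsilon m_0/8}$.
\end{proposition}

With $\ell=\lceil\log_2(2K/\beta)\rceil$ it needs $O(\ell(n+\ell)/\epsilon)$ samples.

\section{Limits of performance}\label{sec:lower}
\subsection{Lower bounds for all algorithms}
We say that a loop \emph{requires more than $m$ samples} if, for every algorithm using at most $m$ samples, there is a $\PP$ satisfying Assumption \ref{ass:loop} under which the algorithm fails to return an $(\epsilon,\alpha)$-solution with probability greater than $1/4$. Below, $c_1,\alpha_0>0$ are absolute constants.

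\begin{thm}\label{thm:descent}
Let $0<\epsilon\le1/8$ and $0<\alpha\le\alpha_0$.\\
1) Some descent loop with $r=1$ requires more than $c_1\epsilon^{-1}\ln\ln(1/\alpha)$ samples.\\
2) Some descent loop with $r=2$ requires more than $c_1\epsilon^{-1}\ln(1/\alpha)$ samples.
\end{thm}

\begin{thm}\label{thm:sum}
Let $0<\epsilon\le1/1500$ and $0<\alpha\le\alpha_0$. For every integer $q\ge1$, some loop with $n=3q$ and $r=2q$, whose programs are linear, requires more than $c_1\epsilon^{-1}q\ln(1/\alpha)$ samples.
\end{thm}

Suppose that the programs $\mathcal P_0$ of a loop are always feasible. Define its \emph{gain} as the supremum, over finite multisamples, of the Lipschitz constant of the map that takes $\theta$ to the image under $B$ of the minimizer of $\mathcal P_0[\theta,\cdot\,]$.

\begin{cor}\label{cor:gain}
1) If the gain is less than one, the minimizer at the unique fixed point of this map is an $(\epsilon,0)$-solution with probability at least $1-2^ne^{-\epsilon m/4}$.\\
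2) For every $\gamma>1$ there is a descent loop with $r=1$ and gain at most $\gamma$ which, for $\epsilon=1/8$ and $\alpha=0$, requires more than $m$ samples for every $m$. For this loop there is no $d$ and no map $x_d:\Delta^d\to\X$ such that every multisample of size at least $d$ contains $d$ scenarios whose image under $x_d$ is an equilibrium for the whole multisample.
\end{cor}

The first part is essentially known \cite{PC}. The second shows that its threshold is sharp, and that the compression property of cascades \cite{MPL} is lost when the loop is closed.

\subsection{Failure of the sampled equilibria}
The preceding bounds concern the difficulty of recognizing a good decision. A sampled problem may also have no good equilibrium at all, so that even knowledge of $\PP$ would not help in selecting one.

\begin{thm}\label{thm:all}
For every $m\ge1$ there are a loop with $n=2$ and $r=1$, whose programs are linear, and a measure $\PP$ with the following property. An equilibrium always exists and, with $\PP^m$-probability at least $0.99$, every equilibrium $x$ satisfies
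\begin{align*}
\PP\big(\delta:~g(x,Bx,\delta)>e^{-70m^2}\big)\ge1/2.
\end{align*}
\end{thm}

On the same loop, with $\alpha=e^{-70m^2}$ and fixed $\epsilon$ and $\beta$, the algorithm of Theorem \ref{thm:bisection} succeeds with $O(1+\ln m)$ samples.

\section{Discussion}\label{sec:discussion}
Applied to a global minimizer of $c^Tx$ subject to $g(x,Bx,\delta_i)\le\alpha/2$ for all $i$, Theorem \ref{thm:grid} competes with the global optimum of the non-convex robust problem. For $r\ge2$, asking only for a solution in the sense of Definition \ref{def:solution} thus saves at most a constant factor in the worst case.

The proof of Theorem \ref{thm:bisection} compares an adaptive procedure with a path that is independent of the data. This idea is familiar from adaptive data analysis \cite{BH} and replicable learning \cite{ILPS}. What is specific here is that convexity turns every ambiguous step into a valid final answer. The landscapes and vector fields in Appendix C adapt the hidden paths used for query lower bounds on fixed points and local minima \cite{HPV,Vav}. In those works the algorithm sees one function through local queries. Here it sees every sampled function in full, and the path is hidden by the decoys of Proposition \ref{prop:hidden}.

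Some questions remain open. The factor $r$ in Theorem \ref{thm:main} is proved for general loops. For the analogue of descent loops with $r>2$, our arguments give the dependence on $\alpha$ but not this factor. We also do not know whether the sample size of Theorem \ref{thm:bisection} can be attained with convex programs only. No attempt has been made to optimize constants.

\section{Concluding remarks}\label{sec:conclusion}
We determined the number of scenarios needed when the solution of a convex program is fed back into its constraints. The additional complexity is zero without feedback, doubly logarithmic in the accuracy for one scalar, and logarithmic per scalar for two or more. The guarantees for bilinear descent can therefore be made independent of the number of iterations, but no algorithm can make them independent of the accuracy as well.

\section*{Appendix A: Proofs of Section \ref{sec:learning}}
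\begin{proof}[Proof of Proposition \ref{prop:discard}]
Let $E$ be the event in the statement, and let $R$ be a uniformly random subset of $\{1,\ldots,m\}$, independent of the samples. Let $E'$ be the event that $H_R$ is defined, has error greater than $\epsilon$, and excludes at most $k$ samples. If $I$ witnesses $E$, then $I_0\subseteq R\subseteq I$ has conditional probability at least $2^{-n-k}$ and implies $E'$. Hence $\Pr(E)\le2^{n+k}\Pr(E')$.

Condition on $R$ and $\{\delta_i\}_{i\in R}$, and suppose that $H_R$ has error greater than $\epsilon$. The number $Z$ of other samples excluded by $H_R$ is binomial, and
\begin{align*}
\Pr(Z\le k)\le2^k\,\mathbb E\,2^{-Z}\le2^k(1-\epsilon/2)^{m-|R|}.
\end{align*}
Averaging over $R$ gives $\Pr(E')\le2^k(1-\epsilon/4)^m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
In each case we find an event and a measure preserving involution of it that keeps the observations and changes the answer. Any estimate is then wrong on at least half of this event.

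1) Generate each observation by tossing a fair coin at every internal node, where heads means that both children are kept if the node is in $A$. Consider the event that all $N$ coins are heads at one of $v_0,\ldots,v_{D-2}$. Its complement has probability
\begin{align*}
(1-2^{-N})^{D-1}\le e^{-(D-1)/\sqrt D}<0.03.
\end{align*}
Change the heir of the first such node. The observations are unchanged, the node is still the first of its kind on the main path, and $v_{D-1}$ changes.

2) Sampled after each meeting, the position of wire $0$ is a random walk on $W$ sites that starts at one end and moves to each neighboring site with probability $1/(2(W-1))$. Its expected time to reach the other end is $2(W-1)\sum_{i=1}^{W-1}i<W^3$. It therefore gets there within $T$ steps with probability at least $0.95$, and by then it has met every other wire. With probability at least $1-(1-2^{-N})^{W-1}>0.97$, some wire $a\ne0$ belongs to all $N$ sets $A$. So wire $0$ meets such a wire with probability at least $0.92$.

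Flip the bit of the first such meeting. The two wires exchange their later routes and the other wires are unaffected. Both belong to every set $A$, so the observations are unchanged. The meeting is still the first of its kind, and $w_0(S)$ changes.
\end{proof}

\section*{Appendix B: Proofs of Section \ref{sec:upper}}
The set of pairs $(y,\theta)$ such that $g(y,\theta,\cdot)\le0$ almost surely has a countable dense subset, and $g$ is continuous in $(y,\theta)$. Almost surely, therefore, all these pairs satisfy all sampled constraints. We work on this event. It follows that $\mathcal P_h[\theta,\{\delta_i\}_{i\in I}]$ is feasible for all $h\ge0$, $\theta$ and $I$, and that
\begin{align}
\text{its value is at most }J^\star(\theta')\text{ whenever }\|\theta-\theta'\|_\infty\le h.\label{eq:value}
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:helly}]
The first part of Assumption \ref{ass:stable} is immediate. The points of $\X'$ that strictly precede $x_I$ in the lexicographic order form a convex set $Y$. This set and the convex sets $\{x\in\X':g(x,\theta,\delta_i)\le h\}$, $i\in I$, have no common point. By Helly's theorem, a subfamily of at most $n+1$ sets has no common point. It includes $Y$, since all other sets contain $x_I$. Let $I_0$ index its other members. If $I_0\subseteq R\subseteq I$, then $x_I$ is feasible for $R$ and no point of $Y$ is. Hence $x_R=x_I$.
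\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Every point of $Q$ is within $\alpha/4$ of $\theta_Q$. So $x^\circ$ is feasible for the program defining $\hat x$, which gives existence and $c^T\hat x\le c^Tx^\circ$. For the same reason, $g(\hat x,B\hat x,\delta)>\alpha$ implies $g(\hat x,\theta_Q,\delta)>3\alpha/4$. Apply Propositions \ref{prop:helly} and \ref{prop:discard}, with $k=0$, to each cube and sum the bounds.

For every $\theta$, the program at level $\alpha/2$ has a feasible point that satisfies its sampled constraints strictly. By convexity and continuity, its feasible set is a continuous correspondence of $\theta$. By the maximum theorem, its set of minimizers is non-empty, compact, convex and upper semicontinuous in $\theta$. Kakutani's theorem, applied to the image of this set under $B$, gives an equilibrium. If $x^\circ$ is one, then $\|Bx^\circ-B\hat x\|_\infty\le\alpha/2$ and \eqref{eq:value} give $c^T\hat x\le c^Tx^\circ\le J^\star(B\hat x)$.
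\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bisection}]
Let $V_\theta(x)=\PP(\delta:g(x,\theta,\delta)>h)$ and $\nu=\epsilon/16$. By Fatou's lemma $V_\theta$ is lower semicontinuous, so $\{x\in\X:V_\theta(x)\le\nu\}$ is compact. It is non-empty by Assumption \ref{ass:loop}. Fix a minimizer $x^*(\theta)$ of $c^Tx$ over this set.

Run $K$ rounds of bisection with $x^*(\theta)$ in place of $x(\theta)$ and without step 2. Let $\Theta$ consist of $0$, $1$ and the $K$ midpoints of this reference run. The set $\Theta$ does not depend on the samples. For each $\theta\in\Theta$ consider three events.
\begin{itemize}
\item[(a)] $V_\theta(x(\theta))\le\nu$. By Propositions \ref{prop:helly} and \ref{prop:discard}, this fails with probability at most $2^ne^{-\epsilon m/64}$.
\item[(b)] At most $k$ samples have $g(x^*(\theta),\theta,\delta_i)>h$. By the exponential Markov inequality, this fails with probability at most $2^{-k-1}(1+\nu)^m\le2^{-\epsilon m/8}e^{\epsilon m/16}\le e^{-\epsilon m/64}$.
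\item[(c)] The minimizer $x$ of every feasible program in step 2 has $V_\theta(x)\le\epsilon$. By the same propositions with $\X'=\{x\in\X:Bx=\theta\}$, this fails with probability at most $2^n4^{\epsilon m/8}e^{-\epsilon m/4}\le2^ne^{-\epsilon m/64}$.
\end{itemize}
Assume that all these events hold.

We claim that the algorithm follows the reference run until it stops. Suppose that both have reached the midpoint $\theta$, and that $x(\theta)$ and $x^*(\theta)$ lead to different choices in step 3. Then the segment between them contains a point $y$ with $By=\theta$. By (a), $c^Tx^*(\theta)\le c^Tx(\theta)$, so $c^Ty\le c^Tx(\theta)$. By convexity, $y$ satisfies every sampled constraint that $x^*(\theta)$ satisfies, and by (b) there are at least $m-k$ of these. Hence the algorithm stops in step 2. The claim follows by induction.

If the algorithm returns $x$ in step 2, then $Bx=\theta\in\Theta$. Event (c) gives the first requirement of Definition \ref{def:solution}, and \eqref{eq:value} gives $c^Tx\le c^Tx(\theta)\le J^\star(\theta)$.

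Otherwise $a,b\in\Theta$ and $b-a\le h$. The output $x$ has $Bx=\lambda a+(1-\lambda)b\in[a,b]$. By \eqref{eq:value}, both $c^Tx(a)$ and $c^Tx(b)$ are at most $J^\star(Bx)$, and so is $c^Tx$. Moreover,
\begin{align*}
g(x,Bx,\delta)\le\lambda g(x(a),a,\delta)+(1-\lambda)g(x(b),b,\delta)+h.
\end{align*}
By (a), the right-hand side exceeds $2h=\alpha$ with probability at most $2\nu\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:groups}]
Let the reference run now make, at each midpoint, a choice that a single group makes with probability at least $1/2$, and define $\Theta$ as before. Except with probability $K2^{-\ell}$, at each of its midpoints some group makes the reference choice. Except with probability $(K+2)\ell\,2^ne^{-\epsilon m_0/8}$, the minimizers of all groups have $V_\theta\le\epsilon/2$ at all $\theta\in\Theta$. On these events the algorithm follows the reference run until it stops. Its output is a convex combination of two such minimizers, and the last paragraph of the preceding proof applies with $\epsilon/2$ in place of $\nu$.
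\end{proof}

\section*{Appendix C: Proofs of Section \ref{sec:lower} and of Theorem \ref{thm:main}}
In Theorems \ref{thm:descent} and \ref{thm:sum}, a scenario is identified with its constraint function. The set $\Delta$ consists of the functions that arise from all choices of heirs or wires, so the loop does not depend on these choices and only $\PP$ does. We bound the failure probability on average over them, which gives the same bound for some $\PP$. The letter $C$ denotes absolute constants. Fix a smooth even function $\rho$ with $\rho(0)=1$, $\rho'<0$ on $(0,1)$ and $\rho=0$ on $[1,\infty)$.

\begin{lemma}\label{lem:stationary}
Let $r\le2$, and let $\mathcal F$ be a family of smooth functions on $[0,1]^r$ whose values and Hessians are bounded in norm by $L$. Consider the descent loop with $\Delta=\mathcal F$ and $\phi(u,f)=f(u)/(4L)$. Suppose that $\Phi\in\mathcal F$, that $f\le\Phi$ almost surely, and that $\PP(f:f(u)=\Phi(u))>\epsilon$ for each $u$. If $0<\kappa\le L$ and $\alpha<\kappa^2/(32L^2)$, then every $(\epsilon,\alpha)$-solution $(u,t)$ satisfies
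\begin{align*}
\nabla\Phi(u)^Te>-\kappa\quad\text{whenever }u+e\in[0,1]^r.
\end{align*}
\end{lemma}

\begin{proof}
The first requirement of Definition \ref{def:solution} gives $t\ge\Phi(u)/(4L)-\alpha$. Suppose that $\nabla\Phi(u)^Te\le-\kappa$ and let $\lambda=\kappa/(4L)$. Since $\|e\|_2^2\le2$, Taylor's theorem gives
\begin{align*}
t\le J^\star(u)\le\frac{\Phi(u+\lambda e)}{4L}+\frac{\lambda^2\|e\|_2^2}8\le\frac{\Phi(u)}{4L}-\frac{\lambda\kappa}{4L}+\frac{\lambda^2}2=\frac{\Phi(u)}{4L}-\frac{\kappa^2}{32L^2},
\end{align*}
which is a contradiction.
\end{proof}

We apply the lemma on other boxes by rescaling them to $[0,1]^r$. This affects $L$ but not $\nabla\Phi(u)^Te$.

\begin{proof}[Proof of Theorem \ref{thm:descent}, part 1]
\emph{Construction.} We work on $U=[-1/2,1/2]$. Give the root of the tree the center $0$. If a node $v$ of depth $d$ has center $z_v$, give its children the centers $z_v\pm4^{-d}/5$, and let $I_v=(z_v-4^{-d},z_v+4^{-d})$. Two facts follow.
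\begin{itemize}
\item[(i)] The intervals of the children of $v$ lie within distance $\frac9{20}4^{-d}$ of $z_v$, hence in $I_v$.
\item[(ii)] If $v$ and $v'$ are siblings, then $I_{v'}$ is disjoint from the intervals of the children of $v$. Indeed, $|z_v-z_{v'}|=\frac85\,4^{-d}$ and $\frac85>1+\frac9{20}$.
\end{itemize}
In particular, leaves with different parents have disjoint intervals.

Let $\rho_0$ be the minimum of $|\rho'|$ on $[1/40,9/10]$, let $\rho_1=\max|\rho'|$ and put $M=1+2\rho_1/\rho_0$. Then
\begin{align}
\sum_{j<d}M^j\rho_1\le M^d\rho_0/2.\label{eq:dominate}
\end{align}
Writing $|v|$ for the depth of $v$, associate with an observation $A$ the function
\begin{align*}
f_A(u)=-\sum_{v\in A}(M/4)^{|v|}\rho\big(4^{|v|}(u-z_v)\big).
\end{align*}
These functions and their second derivatives are bounded by some $L\le C^D$. Under $\PP$, the scenario is $f_A$ with probability $p=8\epsilon$, and is the constant $-L$ otherwise. Let $\Phi=f_{\{v_0,\ldots,v_D\}}$. Then $f\le\Phi$ almost surely.

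Let $v_d'$ be the sibling of $v_d$. Every node off the main path is some $v_d'$ or a descendant of it. By (i) and (ii) the intervals $I_{v_d'}$ are pairwise disjoint. Hence, for each $u$, excluding at most one node $v_d'$ from $A$ ensures $f_A(u)=\Phi(u)$. It follows that $\PP(f(u)=\Phi(u))\ge p/2>\epsilon$.

\emph{Location of the solutions.} Let $u\in U\setminus I_{v_D}$ and $y_d=4^d(u-z_{v_d})$, so that
\begin{align*}
\Phi'(u)=-\sum_{d=0}^DM^d\rho'(y_d),\qquad y_{d-1}=y_d/4\pm1/5.
\end{align*}
Let $d<D$ be the largest index with $|y_d|<1$. The later terms of the sum vanish, and $|y_{d+1}|\ge1$ gives $|y_d|\ge1/20$. If $|y_d|\le9/10$, term $d$ dominates the earlier ones by \eqref{eq:dominate}. If $|y_d|>9/10$, then $d\ge1$, and $y_{d-1}$ has the sign of $y_d$ with $1/40\le|y_{d-1}|\le9/20$. In this case term $d-1$ dominates the earlier ones, and term $d$ has the same sign.

In both cases $\Phi'(u)$ has the sign of $y_d$ and $|\Phi'(u)|\ge\rho_0/2$. Thus $e=z_{v_d}-u$ satisfies $\Phi'(u)e\le-\kappa$, where $\kappa=\rho_04^{-D}/40$. By Lemma \ref{lem:stationary}, if $\alpha\le C^{-D}$ for a sufficiently large $C$, every solution has $u\in I_{v_D}$ and so determines $v_{D-1}$.

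\emph{Sample size.} Take $D$ as large as this condition allows. Then $D$ is of order $\ln(1/\alpha)$, and $D\ge16$ if $\alpha_0$ is small. Suppose that $mp\le\frac1{40}\log_2D$. By Markov's inequality, with probability at least $0.95$ at most $\frac12\log_2D$ samples are of the form $f_A$. Which samples these are is independent of the heirs. By Proposition \ref{prop:hidden}, the algorithm fails with probability at least $0.95\cdot0.45>0.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}, part 2]
We work with $u=(s,z)\in U=[0,S]\times[-2,2W]$. Choose $\rho_2\in(0,1/4]$ such that $|\rho'|\ge\rho_2$ wherever $1/4\le\rho\le3/4$. Put $\mu=\rho_2/(2W)$, so that $|\mu z|\le\rho_2$ on $U$. Associate with an observation of the wire problem the function
\begin{align*}
f_A(s,z)=\tfrac12\mu z^2+s-2s\sum_{a\in A}\rho(z-w_a(s)).
\end{align*}
After rescaling $U$, values and Hessians are bounded by some $L\le W^C$. Under $\PP$, the scenario is $f_A$ with probability $p=8\epsilon$, and is the constant $-L$ otherwise. Let $\Phi=f_{\{0\}}$. Then $f\le\Phi$ almost surely, and \eqref{eq:two} gives $\PP(f(u)=\Phi(u))\ge p/4>\epsilon$.

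With $y=z-w_0(s)$ we have
\begin{align*}
\partial_z\Phi=\mu z-2s\rho'(y),\qquad\partial_s\Phi+w_0'\,\partial_z\Phi=1-2\rho(y)+\mu z\,w_0'.
\end{align*}
For $s\le2$, $w_0$ vanishes and $y=z$. Let $y_*>0$ satisfy $\rho(y_*)=3/4$. Each row below gives a direction with $u+e\in U$.
\begin{center}
\begin{tabular}{lll}
region & $e$ & $\nabla\Phi^Te$ is at most\\ \hline
$s\le2$, $|z|\le y_*$ & $(1,0)$ & $-1/2$\\
$s\le2$, $|z|>y_*$ & $(0,-z)$ & $-\mu y_*^2$\\
$s>2$, $|y|\ge1$ & $(-1,0)$ & $-1$\\
$2<s\le S-2$, $\rho(y)\ge3/4$ & $(1,w_0')$ & $-1/4$\\
$2<s\le S-2$, $1/4<\rho(y)<3/4$ & $(0,-\operatorname{sign}y)$ & $-3\rho_2$\\
$2<s\le S-2$, $0<\rho(y)\le1/4$ & $(-1,-w_0')$ & $-1/4$
\end{tabular}
\end{center}
Apply Lemma \ref{lem:stationary} with $\kappa$ of order $1/W$. If $\alpha\le W^{-C}$ for a sufficiently large $C$, every solution lies in the remaining region, where $s>S-2$ and $|z-w_0(S)|<1$. Since $w_0(S)$ is an even integer, a solution determines it.

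Take $W$ as large as the condition allows, so that $\ln W$ is of order $\ln(1/\alpha)$. As in part 1, the algorithm fails with probability greater than $0.4$ if $mp\le\frac1{40}\log_2W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
We combine $q$ independent wire problems. An algorithm might violate the constraints of a few of them and use the saved cost to offset all the others. To prevent this, we replace the landscape by a bounded vector field.

\emph{One block.} On $U=[0,S]\times[0,2W-2]$, with $\sigma=\min\{s,1\}$ and $y_a=z-w_a(s)$, define
\begin{align*}
F(s,z)&=\big(-\sigma,~-\tfrac12(1-\sigma)\min\{z,1\}\big),\\
F_a(s,z)&=\max\{1-|y_a|,0\}\,\big(\min\{2,S-s\},~-\tfrac12y_a\big).
\end{align*}
All norms in this proof are maximum norms, and $\|F_a\|\le2$. For $s\ge1$ the second component of $F$ vanishes, while for $s<1$ we have $y_0=z\ge0$. It follows that $u\mapsto u+F(u)+F_0(u)$ maps $U$ to itself. We claim that
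\begin{align}
\|F+F_0\|\ge3/32\quad\text{unless }s>S-2\text{ and }|y_0|<1.\label{eq:move}
\end{align}
If $|y_0|\le1/4$ and $s\le S-2$, the first component is at least $1/2$. If $1/4\le|y_0|\le3/4$, the second component of $F_0$ has absolute value at least $3/32$, and that of $F$ is zero or has the same sign. If $|y_0|\ge3/4$ and $\sigma\ge3/4$, the first component is at most $-1/4$. If $|y_0|\ge3/4$ and $\sigma<3/4$, the second component is at most $-3/32$. This proves \eqref{eq:move}.

\emph{The loop.} Let $F_a^j$ denote the fields of block $j$. The variables are $(u_j,t_j)\in U\times[-2,S+2W]$ for $j=1,\ldots,q$. The cost is $\sum_jt_j$ and the feedback is $\theta_j=u_j$. With probability $p=1500\epsilon$, a scenario consists of a uniformly chosen block $j$ and an observation of it, and $g$ is given by
\begin{align*}
\Lambda g=\Big\|u_j-\theta_j-F(\theta_j)-\sum_{a\in A}F_a^j(\theta_j)\Big\|-\sum_{a\in A}\|F_a^j(\theta_j)\|-t_j.
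\end{align*}
Otherwise $g\equiv0$. A constant $\Lambda\le W^C$, independent of $q$, ensures the Lipschitz condition after $U$ is rescaled. Each $g$ is a maximum of affine functions of $x$, and it is determined by $j$ and the observation.

By the triangle inequality, the point with $u_j=\theta_j+F(\theta_j)+F_0^j(\theta_j)$ and $t_j=-\|F_0^j(\theta_j)\|$ is almost surely feasible. So Assumption \ref{ass:loop} holds and $J^\star(\theta)\le-\sum_j\|F_0^j(\theta_j)\|$. Choose $W\ge16$ with $\Lambda\alpha\le1/200$ and $\ln W$ of order $\ln(1/\alpha)$.

\emph{A solution solves most blocks.} For a solution, put
\begin{align*}
e_j=t_j+\|F_0^j(u_j)\|,\qquad d_j=\|F(u_j)+F_0^j(u_j)\|.
\end{align*}
Then $e_j\ge-2$ and $\sum_je_j\le0$. By \eqref{eq:two}, with probability at least $p/(4q)$ the scenario belongs to block $j$ and $\Lambda g(x,Bx,\delta)=d_j-e_j$. Hence the set $G=\{j:d_j-e_j>1/200\}$ has at most $4q\epsilon/p=q/375$ elements.

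Estimate the final position of wire $0$ in block $j$ by the even integer nearest to the second coordinate of $u_j$. Let $\omega$ be the number of wrong estimates. By \eqref{eq:move}, a wrong estimate implies $d_j\ge3/32$. Therefore
\begin{align*}
0\ge\sum_je_j\ge-2|G|+\tfrac3{32}(\omega-|G|)-\tfrac q{200},
\end{align*}
and $\omega\le\frac{67}3|G|+\frac4{75}q<q/8$.

\emph{Sample size.} Suppose that $mp/q\le\frac1{40}\log_2W$, and form these estimates from the output of any algorithm. Fix $j$, and condition on the block to which each sample belongs and on all data of the other blocks. Markov's inequality and Proposition \ref{prop:hidden} show, as before, that estimate $j$ is wrong with probability at least $0.4$. Thus $\mathbb E\,\omega\ge0.4q$. Since $\omega\le q$,
\begin{align}
\Pr(\omega>q/8)\ge\frac{0.4-1/8}{1-1/8}>\frac14.\label{eq:reverse}
\end{align}
On this event the output is not a solution.
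\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
1) For an index set $I$, let $\theta_I$ be the unique fixed point and $x_I$ the minimizer at $\theta_I$. Proposition \ref{prop:helly}, applied at $\theta_I$, gives $I_0$ with $|I_0|\le n$ such that $x_I$ remains the minimizer at $\theta_I$ for all $I_0\subseteq R\subseteq I$. By uniqueness, $\theta_R=\theta_I$ and $x_R=x_I$. So $H_I=\{\delta:g(x_I,\theta_I,\delta)\le0\}$ satisfies Assumption \ref{ass:stable}. Proposition \ref{prop:discard} and \eqref{eq:value} give the claim.

2) We may assume $\gamma<\infty$. Let $\eta=1-1/\gamma$. In part 1 of Theorem \ref{thm:descent}, replace $L$ by $L/\eta$, and let $\Delta$ be the union over all $D$ of the resulting families of functions $\phi$. Now $|\phi''|\le\eta/4$, so $\max_i\phi(u,\delta_i)+u^2/8$ is strongly convex with modulus $(1-\eta)/4$. After subtracting $u\theta/4$, its minimizer is Lipschitz in $\theta$ with constant $1/(1-\eta)=\gamma$. This bounds the gain. Lemma \ref{lem:stationary} applies with $\alpha=0$ for every $D$, and $D$ is arbitrary, so no sample size suffices.

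If a map $x_d$ existed, the equilibrium it returns would have violation probability greater than $1/8$ with probability at most $m^d(7/8)^{m-d}$, by a union bound over the $d$-tuples of samples \cite{FW,MPL}. This tends to zero uniformly in $\PP$. Together with \eqref{eq:value}, this contradicts the preceding paragraph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
\emph{Construction.} Let $D=25m^2$. We define a continuous function $Y:[0,1]\to[0,1]$ recursively. The interval $[0,1]$ has generation $0$, with $Y(0)=1$ and $Y(1)=0$. For $d=1,\ldots,D$, cut each interval of generation $d-1$, with end values $b$ and $1-b$, into seven equal closed parts. Let $Y$ equal $b,1-b,b,1-b$ on parts $1,3,5,7$, respectively. Parts $2,4,6$ are the intervals of generation $d$. On intervals of generation $D$, let $Y$ be affine.

Let $\PP$ be uniform on the $2D$ scenarios $(d,\mathrm{left})$ and $(d,\mathrm{right})$. The \emph{core} of $(d,\mathrm{left})$ consists of parts $2,3,4$ of all intervals of generation $d-1$. The core of $(d,\mathrm{right})$ consists of parts $4,5,6$. On the two parts adjacent to a component of a core, $Y$ has a common value. Let $Y_\delta$ equal this value on that component, and equal $Y$ off the core of $\delta$. Let $\pi_\delta$ equal $D+1-d$ on the core, decrease linearly to zero across the adjacent parts, and vanish elsewhere. Every interval of generation $d$ either lies in the core of $\delta=(d,\cdot)$, or $\pi_\delta$ vanishes on it.

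Take $x=(u,t)\in[0,1]\times[0,D+1]$, $c^Tx=t$, $Bx=u$ and
\begin{align*}
g(x,\theta,\delta)=14^{-D}\big(\pi_\delta(\theta)+\tfrac12|u-Y_\delta(\theta)|-t\big).
\end{align*}
The expression in parentheses has Lipschitz constant at most $(D+1)7^D\le14^D$ in $\theta$, and is negative for $t=D+1$. So Assumption \ref{ass:loop} holds, and an equilibrium exists as in the proof of Theorem \ref{thm:grid}.

\emph{Location of the equilibria.} Except with probability $\binom m2/(2D)\le0.01$, there is no $d$ for which both scenarios are sampled. Assume this. Suppose that $\theta$ lies in the core of a sampled scenario, and let $\delta=(d,\cdot)$ be such a scenario with $d$ least. Sampled scenarios of smaller index have $\pi(\theta)=0$, and those of larger index have $\pi(\theta)\le D-d$. The constraint of $\delta$ therefore dominates all others, and every minimizer has $u=Y_\delta(\theta)\in\{0,1\}$. Cores lie in $(0,1)$, so $u\ne\theta$.

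An equilibrium thus has $\theta=u$ outside all sampled cores. There $Y_{\delta_i}(\theta)=Y(\theta)$ for all $i$, and so $\theta=Y(\theta)$. Outside the intervals of generation $D$, $Y$ takes only the values $0$ and $1$, and neither is a fixed point. Hence $\theta$ lies in an interval of generation $D$, all $\pi_{\delta_i}(\theta)$ vanish, and $t=0$. For every $d$, however, $\theta$ lies in the core of $(d,\mathrm{left})$ or of $(d,\mathrm{right})$. For that scenario, $g(x,\theta,\delta)\ge14^{-D}>e^{-70m^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Propositions \ref{prop:helly} and \ref{prop:discard} for $r=0$, from Theorem \ref{thm:bisection} for $r=1$, and from Theorem \ref{thm:grid} for $r\ge2$.

For the lower bound it suffices to treat the three terms separately. The terms $n$ and $\ln(1/\beta)$ follow from the classical argument of \cite{EHKV}, which we recall. Take $r=0$, $\X=[0,1]^n$, $c=0$ and a uniformly random $b\in\{0,1\}^n$. With probability $8\epsilon$, the constraint function is $|x_j-b_j|$ for a uniform $j$, and otherwise it is zero. If $m\le n/(40\epsilon)$, each coordinate is unobserved with probability at least $0.8$, so rounding $x_j$ misses $b_j$ with probability at least $0.4$. As in \eqref{eq:reverse}, more than $n/8$ coordinates are missed with probability greater than $1/4$. The violation probability then exceeds $\epsilon$. The same instance with $n=1$ fails with probability at least $\frac12(1-8\epsilon)^m\ge\frac12e^{-16\epsilon m}$. This forces $m\ge\ln(1/(2\beta))/(16\epsilon)\ge\ln(1/\beta)/(32\epsilon)$.

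It remains to obtain $\psi_r(\alpha)$. If $\alpha>\alpha_0$, then $\psi_r(\alpha)\le Cn$ and there is nothing to prove. Let $\alpha\le\alpha_0$. For $r=1$, use part 1 of Theorem \ref{thm:descent}, whose loop has two variables. For $r\ge2$, use Theorem \ref{thm:sum} with $q=\lfloor(r+1)/3\rfloor$, which satisfies $3q\le n$, $2q\le r$ and $q\ge r/4$.
\end{proof}

\end{document}
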